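# Learning Relational Patterns by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational pattern describes a language by a string of constants and variables, together with relations that the values of the variables must obey. Geilke and Zilles used two Chernoff bounds to show that many such patterns can be learned with high confidence from random texts, even when variables may be erased. This paper replaces their analysis with a one-line averaging argument, which needs neither independence between variables nor any restriction on how they are related. The same argument gives learning with probability 1, and it recovers their conclusion that one example reduces the search to finitely many candidates.

We further show that two assumptions made tacitly in the original proof have to be part of the theorem: if either is omitted, the statement is false.

## 1 Introduction

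Angluin [1] proved that pattern languages can be learned in the limit from positive data [6] when variables are replaced by non-empty words only. In that case no pattern is longer than a word it generates, so every example leaves only finitely many candidates. This reasoning fails once variables can be erased. Reidenbach [11] showed that learnability fails with it over small alphabets, and Mousawi and Zilles [10] recently proved the same over two letters when related variables need only receive words of equal length.

Geilke and Zilles [5] introduced relational patterns, along with a model in which the examples come from random substitutions. Their main theorem [5, Theorem 19] states that classes of so-called $(k,\pi)$-good patterns are learnable with any prescribed confidence. Their proof, the only one we know of, bounds the length of the target by

(a) selecting a set of independent variables and inverting a lower-tail Chernoff bound to estimate its size, and

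(b) applying an upper-tail Chernoff bound to the erased variables in that set, and using the structure of the relations to account for the remaining variables.

We keep their plan of bounding the length and then learning within a finite class, but need neither step. Our contributions are the following.

(1) We prove the theorem from linearity of expectation (Theorem 6). On average a fixed fraction of the pattern survives erasure, so a fixed fraction of the examples are at least proportional to the pattern in length. The structural conditions of [5] are not needed for this.

(2) The same inequality gives a finite candidate set after a single example under those structural conditions (Theorem 9), and learning with probability 1 without them (Corollary 11).

(3) We make the hypotheses precise. The proof in [5] takes for granted that the random text exhausts the target language, and that the bound $\pi$ on erasure applies to the substitutions that actually produce the text. We assume these two properties explicitly. The second is unnecessary if all targets share their distributions (Corollary 10). In general neither can be dropped (Section 5), so the printed statement, read literally without them, admits no proof.

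## 2 Relational patterns

We follow the notation of [5]. Fix a finite alphabet $\Sigma$, and let $\epsilon$ be the empty word. A *text* for a language $L\subseteq\Sigma^*$ is a sequence $\tau(0),\tau(1),\ldots$ whose range is $L$. A *pattern* $p$ is a non-empty string of letters and variables. No variable occurs twice, since repetition can be expressed by the equality relation. A *substitution* $\theta$ replaces each variable by a word and fixes the letters. It *erases* $x$ if $\theta(x)=\epsilon$.

**Definition 1 ([5])** *Let $R$ be a finite set of recursive relations over $\Sigma^*$, and let $R_1$ be the set of its unary members, called* types. *A* relational pattern *over $R$ is a pair $(p,v_R)$, where $v_R$ is a set of* constraints *$(r,y_1,\ldots,y_n)$, with $r\in R$ of arity $n$ and $y_1,\ldots,y_n$ variables of $p$. Each variable has exactly one unary constraint, which gives its type. A substitution $\theta$ is* valid *if $(\theta(y_1),\ldots,\theta(y_n))\in r$ for every constraint. The language $L(p,v_R)$ consists of the words $\theta(p)$ with $\theta$ valid.*

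Up to renaming variables, there are finitely many relational patterns over $R$ of each length $|p|$. We fix an effective list of all of them in order of length.

**Lemma 2** *Given $(p,v_R)$ and $w$, it is decidable whether $w\in L(p,v_R)$.*

*Proof.* A substitution with $\theta(p)=w$ is determined by which position of $p$ produces each letter of $w$. Try all $|p|^{|w|}$ assignments, and test whether the resulting substitution is valid and yields $w$. □

For bounded $|w|$ this procedure takes polynomial time, so it also proves the main complexity result of Geilke and Zilles [5, Theorem 14].

## 3 Probabilistic relational patterns

**Definition 3 ([5])** *A* probabilistic relational pattern *$(p,v_R,pr_{R_1})$ is a relational pattern together with a distribution $pr_t$ on each type $t$. Its* accepted substitution *$\theta$ is obtained by drawing all variables independently from the distributions of their types, and starting over until the result is valid. A single attempt is assumed to succeed with positive probability. A* probabilistic text *is a sequence of independent copies of $\theta(p)$.*

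**Definition 4 ([5])** *A class $\mathcal P$ of probabilistic relational patterns is* $\delta$-learnable in the limit from likely texts *if some algorithm, mapping finite sequences of words to relational patterns, has the following property. For every member of $\mathcal P$, with probability at least $1-\delta$, its outputs on the initial segments of a probabilistic text converge to one relational pattern that generates the language of that member.*

Several other models of learning from random examples have been studied. Angluin [2] and Kapur and Bilardi [8] obtain learning with probability 1 from computable information on the probabilities of words, whereas here the distributions may be unknown and uncomputable. With no restriction on the distributions, success probability above $1/2$ gives no advantage over Gold's model for indexed families [9]. Random examples have also been used for learning non-erasing patterns [12] and a subclass of the erasing regular patterns [3].

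For a variable $x$, let $\mathrm{Allowed}(x)$ be the intersection, over all occurrences of $x$ in constraints, of the projection of the relation onto the coordinate occupied by $x$.

**Definition 5 ([5])** *A relational pattern over $R$ is* $k$-simple *if*

1. *all relations in $R$ have arity at most $k$,*
2. *each variable occurs in at most one constraint of arity greater than 1, and*
3. *in each tuple of each relation, either all words are empty or none is.*

*A probabilistic relational pattern is* $(k,\pi)$-good *if it is $k$-simple and each variable $x$, of type $t$, satisfies $pr_t(\mathrm{Allowed}(x))>0$ and $pr_t(\{\epsilon\}\mid \mathrm{Allowed}(x))<\pi$.*

We may assume $k\ge1$. Theorem 19 of [5] asserts that, for $\delta,\pi\in(0,1)$, every class of $(k,\pi)$-good patterns over $R$ is $\delta$-learnable. Its proof relies on two properties of the accepted substitution $\theta$:

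**(T)** $\Pr[\theta(p)=w]>0$ for every $w\in L(p,v_R)$.

**(E$_\pi$)** $\Pr[\theta(x)=\epsilon]\le\pi$ for every variable $x$ of $p$.

As languages are countable, (T) says that a probabilistic text is almost surely a text for the target language. The last step of the proof in [5] needs this. Property (E$_\pi$) enters in its first step, where the bound in Definition 5 is read as the probability of erasure in an example. This is done for the first variable of each constraint, and the others are erased together with it.

## 4 Learning from likely texts

The following theorem contains [5, Theorem 19] with these two properties made explicit. It does not require $k$-simplicity.

**Theorem 6** *Let $\delta,\pi\in(0,1)$, let $R$ be a finite set of recursive relations, and let $\mathcal P$ be any class of probabilistic relational patterns over $R$ that satisfy* (T) *and* (E$_\pi$). *Then $\mathcal P$ is $\delta$-learnable in the limit from likely texts.*

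Fix integers $c\ge 2/(1-\pi)$ and $N\ge1$ with $(1-1/c)^N\le\delta$. We use two lemmas. The first is an instance of the familiar reverse Markov inequality.

**Lemma 7** *Assume* (E$_\pi$). *For a set $I$ of positions of $p$, let $Y_I$ be the number of positions in $I$ that $\theta$ does not erase. Then $\Pr[\,cY_I\ge|I|\,]\ge1/c$.*

*Proof.* We may assume $I\ne\emptyset$. Each position survives with probability at least $1-\pi\ge2/c$, and $Y_I\le|I|$. Hence
$$\frac{2|I|}{c}\;\le\;\mathbb E[Y_I]\;\le\;\frac{|I|}{c}+|I|\cdot\Pr[\,cY_I\ge|I|\,].\qquad\square$$

The second is the folklore fact, used without proof in [5], that finite classes are learnable. For learning with a known size bound in general, see [4, 7].

**Lemma 8** *There is an algorithm that, given a number $B$ and a text $\tau$ for a language $L=L(p,v_R)$ with $|p|\le B$, converges to the first relational pattern in our list that generates $L$.*

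*Proof.* On $\tau(0),\ldots,\tau(n)$, consider the relational patterns of length at most $B$ that generate all these words. Among those generating the fewest words of length at most $n$, return the first. If there is none, return a fixed one-letter pattern. This is effective by Lemma 2.

There are finitely many candidates. So, for all large $n$, every candidate that misses a word of $L$ has been refuted, and every candidate whose language properly contains $L$ generates an additional word of length at most $n$. The minimum is then attained exactly by the candidates that generate $L$. □

*Proof of Theorem 6.* The learner returns a fixed pattern until it has seen $N$ examples. It then runs the algorithm of Lemma 8 with
$$B=c\cdot\max_{i<N}|\tau(i)|.$$
Let $I$ be the set of all positions of the target $p$. Since $|\theta(p)|\ge Y_I$, Lemma 7 shows that each example satisfies $c|\tau(i)|\ge|p|$ with probability at least $1/c$. The examples are independent, so $\Pr[B<|p|]\le(1-1/c)^N\le\delta$. By (T), $\tau$ is almost surely a text for the target language. The learner therefore succeeds with probability at least $1-\delta$. □

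This completes the proof of the main theorem. Geilke and Zilles also point out that their candidate set depends on the first example alone. Lemma 7 gives this as well, because one word generated by a $k$-simple pattern already contains $N$ independent trials.

**Theorem 9** *If the patterns in Theorem 6 are $k$-simple, the learner may use $B=N(c|\tau(0)|+k)$ instead. All its hypotheses then lie in a finite set computed from $\tau(0)$.*

*Proof.* Divide the positions of $p$ into *groups* of size at most $k$: the variables of each non-unary constraint form a group, and every other position forms a group by itself. Each constraint concerns a single group, so the groups remain independent after conditioning on validity.

Deal the groups onto $N$ piles $I_1,\ldots,I_N$, always adding to a pile with the fewest positions. The pile sizes differ by at most $k$, so $|I_j|\ge|p|/N-k$ for all $j$. The numbers $Y_{I_j}$ for the first example are independent. By Lemma 7, with probability at least $1-(1-1/c)^N\ge1-\delta$, some $j$ satisfies
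$$c|\tau(0)|\ge cY_{I_j}\ge|I_j|\ge|p|/N-k,$$
and then $B\ge|p|$. □

When all targets use the same distributions, (E$_\pi$) need not be assumed, and Definition 5 can be taken literally.

**Corollary 10** *Let $\mathcal P$ be a class of $(k,\pi)$-good patterns over $R$ that satisfy* (T), *and suppose that only finitely many different $pr_{R_1}$ occur in $\mathcal P$. Then $\mathcal P$ is $\delta$-learnable for every $\delta\in(0,1)$, with all hypotheses in a finite set computed from $\tau(0)$.*

*Proof.* Up to renaming, there are finitely many possible groups with their constraints and distributions. So $\Pr[\theta(x)=\epsilon]$ takes finitely many values over $\mathcal P$. Choose $\pi'\in(0,1)$ bounding all of them other than 1.

If a variable is erased with probability 1, so is its whole group. Delete all such groups and their constraints. This preserves the distribution of the text, so by (T) no word of the language is lost. No word is gained, since erasing a deleted group satisfies its constraints. Theorem 9, with $\pi'$ for $\pi$, applies to the shortened patterns.

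If some member is deleted entirely, its language is $\{\epsilon\}$. To cover this case, the learner returns one fixed such pattern as long as it has seen only $\epsilon$. □

Using a quantile in place of the maximum removes $\delta$ from Theorem 6.

**Corollary 11** *Every class as in Theorem 6 is learnable with probability 1.*

*Proof.* At step $n$, apply the rule of Lemma 8 with the bound $B_n$, defined as $c$ times the $\lceil (n+1)/(2c)\rceil$-th largest of $|\tau(0)|,\ldots,|\tau(n)|$. For the analysis, choose $M$ with $\Pr[|\theta(p)|>M]<1/(2c)$. Lemma 7 gives $\Pr[c|\theta(p)|\ge|p|]>1/(2c)$. By the strong law of large numbers for these two events, almost surely $|p|\le B_n\le cM$ for all large $n$.

With the constant bound $cM$, the rule almost surely converges to the first pattern for the target language. That pattern has length at most $|p|$, so for large $n$ it is also chosen under the bound $B_n$. □

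## 5 Limits of learning from likely texts

Nothing above depends on this section, which shows why the two assumptions have to be stated.

For (T), take the types $\{a\}$ and $\{a,b\}$, with both distributions concentrated on $a$. The two patterns consisting of one variable are $(1,\pi)$-good and satisfy (E$_\pi$). They have different languages but the same probabilistic text $a,a,\ldots$, so every learner fails with certainty on one of them.

For $k=1$, goodness implies (E$_\pi$), since no draw is rejected. For $k\ge2$, rejection can make erasure arbitrarily likely, and this can destroy learnability. The proof is a probabilistic version of Gold's argument for an ascending chain of languages [6], in the spirit of the negative results in [2, 9].

**Theorem 12** *Let $\Sigma=\{a,b\}$, $\pi\in(0,1)$, and $\delta\in(0,1/2)$. There is a finite set $R$, consisting of equality and regular types, such that the class of all $(2,\pi)$-good patterns over $R$ that satisfy* (T) *is not $\delta$-learnable in the limit from likely texts.*

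*Proof.* The types are $K=\{aa,bb\}^*$ and $t_{\sigma,u}=\{\sigma\}^*\cup\{u\}$ for $\sigma\in\{a,b\}$ and $u\in\{ab,ba\}$. Types that a pattern does not use may carry any distribution.

First, we construct the targets. Given $\lambda>0$, let the distribution on $t_{\sigma,u}$ put mass $1-\pi$ on $u$ and divide the remaining mass among the words $\sigma^j$, $j\ge0$, in proportion to the summable weights $\sqrt{\lambda^j/j!}$. A *$\sigma$-pair* consists of two adjacent variables of types $t_{\sigma,ab}$ and $t_{\sigma,ba}$ that are constrained to be equal. For both variables, the allowed set is the whole type and $\epsilon$ has mass less than $\pi$. Every concatenation of pairs is therefore $(2,\pi)$-good. However, draws containing $ab$ or $ba$ are always rejected. An accepted $\sigma$-pair produces $\sigma^{2j}$ with probability proportional to $\lambda^j/j!$, so $j$ is Poisson with mean $\lambda$.

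Let $\alpha_1,\alpha_2,\ldots$ be positive rationals, and let $J_1,J_2,\ldots$ be independent Poisson variables with these means. Put $\sigma_i=a$ for odd $i$ and $\sigma_i=b$ for even $i$. Given $n$, let $1/\lambda$ be the least common denominator of $\alpha_1,\ldots,\alpha_n$, and let $P_n$ consist of $\alpha_i/\lambda$ many $\sigma_i$-pairs for $i=1,\ldots,n$, in this order. Sums of independent Poisson variables are Poisson, so $P_n$ generates the random word
$$W_n=\sigma_1^{2J_1}\cdots\sigma_n^{2J_n}.$$
Its language is $K_n=(\sigma_1\sigma_1)^*\cdots(\sigma_n\sigma_n)^*$, and it satisfies (T). The languages $K_n$ are pairwise distinct, and their union is $K$.

Suppose that $\alpha_1>\ln(1/\pi)$ and $\sum_i\alpha_i<\infty$. Then $W_\infty=\sigma_1^{2J_1}\sigma_2^{2J_2}\cdots$ has finite expected length, so it is almost surely a finite word. It equals $\epsilon$ with probability less than $\pi$. It takes every value in $K$ with positive probability, because $\Pr[J_i=0\text{ for all }i>n]=\exp(-\sum_{i>n}\alpha_i)>0$. Let $P_\infty$ be a single variable of type $K$, distributed as $W_\infty$. Then $P_\infty$ is $(2,\pi)$-good and satisfies (T).

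Second, suppose that $S$ $\delta$-learns the class. We choose the $\alpha_i$ and integers $0<m_1<m_2<\cdots$ inductively, starting with a rational $\alpha_1>\ln(1/\pi)$. Once $\alpha_1,\ldots,\alpha_n$ are fixed, so is $P_n$. Choose $m_n$ so large that, on a probabilistic text for $P_n$, the event
$$A_n=\{S\text{ returns a pattern for }K_n\text{ after exactly }m_n\text{ examples}\}$$
has probability at least $1-\delta-2^{-n}$. Then set $\alpha_{n+1}=2^{-(n+1)}/m_n$.

These choices give $\Pr[W_n\ne W_\infty]\le\sum_{i>n}\alpha_i\le2^{-n}/m_n$. Hence $m_n$ independent copies of $(W_n,W_\infty)$ all have equal components with probability at least $1-2^{-n}$. On a probabilistic text for $P_\infty$, it follows that $\Pr[A_n]\ge1-\delta-2^{1-n}$, and thus
$$\Pr[A_n\text{ for infinitely many }n]=\lim_{n\to\infty}\Pr\Big[\bigcup_{i\ge n}A_i\Big]\ge1-\delta.$$
On this event $S$ does not converge, since the $K_n$ are distinct. So $S$ fails on $P_\infty$ with probability at least $1-\delta>\delta$, a contradiction. □

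## 6 Conclusion

If the probability of erasing a variable is bounded away from 1, then a constant multiple of the longest of a few examples bounds the length of the target with high confidence. This observation suffices for the learnability theorem of Geilke and Zilles, under the assumptions on which their own proof rests, and it applies to arbitrary relational patterns over finitely many recursive relations. Under these assumptions, $k$-simplicity is used only to obtain the bound from a single example. When the distributions vary freely with the target, erasure has to be controlled after the relations are enforced, since controlling it beforehand does not ensure learnability.
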